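# Walkability Optimization: Submodularity and the Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Walkability Optimization asks where to add amenities so that the average WalkScore of residents is as large as possible. Huang and Khalil stated that its objective is submodular when residents use only the nearest amenity of each type, and obtained an approximation guarantee for a single type. We treat the full problem, with any number of types, depth of choice, budgets, capacities and existing amenities. The submodularity statement turns out to fail for two types. We replace it with a sharp diminishing-returns inequality, which shows that submodularity holds on all instances exactly when the score curve is concave. We then give a deterministic polynomial-time algorithm for arbitrary piecewise-linear score curves. For the WalkScore curve, with amenities beyond 2400 m counted as unavailable, its ratio is
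$$\alpha^*=\frac{2}{19\ln(10/7)}=0.2951\ldots$$
Every larger ratio is NP-hard to achieve on general directed networks, and 0.3009 is NP-hard on undirected ones. The same algorithm is optimal on general networks for every convex score curve.

## 1 Introduction

A neighbourhood is walkable when several kinds of destination are close to home at once. Huang and Khalil (2023) capture this in the problem WalkOpt. Each resident's distances to different amenities are averaged with fixed weights, and a decreasing curve turns the average into a score. A planner adds amenities, subject to budgets and site capacities, to maximize the mean score.

Their main theorem states that the objective is submodular when there is no depth of choice, that is, when only the nearest instance of each type counts. They deduce a $(1-1/\mathrm e)$-approximation for one such type. For all other cases they give exact models and a greedy heuristic. We know of no later approximation guarantee for the problem.

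The difficulty is that the WalkScore curve is S-shaped. For a poorly served resident, a grocery store and a restaurant together are worth more than the sum of their separate values. Submodular methods therefore apply only after the curve is replaced by a concave one, which gives a ratio of about 0.222 for a fixed number of types (Section 6).

**Contributions:**

1. We prove an NP-hardness bound $\alpha^+(f)$ on the approximation ratio for every score curve $f$ (Section 3.1).
2. We correct the submodularity theorem and extend it to depth of choice, by finding the exact diminishing-returns constant of every curve (Section 3.2).
3. We give a deterministic algorithm for the full problem with an explicit ratio $\alpha^-(f)$. The two bounds coincide for every convex curve (Section 4).
4. We show that they also coincide for the WalkScore curve, where both equal $\alpha^*$. On undirected networks, a gap of less than 0.006 remains (Section 5).

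## 2 Problem Formulation

An instance has residential locations $N$, candidate locations $M$, existing amenities $L$ and amenity types $A$. We may allocate at most $k_a$ instances of type $a$, and at most $c_j$ instances at location $j$. Both bounds are integers. The distances $d_{ij}$ are shortest-path distances in a network, which may be directed unless we say otherwise.

### 2.1 Building Blocks

**Walkability Score.** The curve $f:[0,D]\to\mathbb R_{\ge0}$ is fixed. It is continuous, non-increasing, non-constant and piecewise linear with rational data. The *WalkScore curve* of Huang and Khalil has $D=2400$ and breakpoints
$$(0,100),\quad(400,95),\quad(1800,10),\quad(2400,0).$$

**Weighted Walking Distances.** Type $a$ has weights $w_a^1\ge\dots\ge w_a^{r_a}\ge0$, and the weights of all types together sum to 1. The weights used by Huang and Khalil have these properties. A type is *plain* if $r_a=1$. The weighted distance of resident $i$ is
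$$l_i=\sum_{a\in A}\sum_{p=1}^{r_a}w_a^pD_{i,a}^p,$$
where $D_{i,a}^p$ is the distance to the $p$-th nearest instance of type $a$, or $D$ if that choice is unavailable.

We also count an instance farther away than $D$ as unavailable. The original formulation does not impose this cap, which has no effect when all distances are at most $D$. Corollary 5 shows that no constant ratio is possible without it, unless P = NP.

**Objective Function.** The ground set $\Omega$ contains $r_a$ copies of each pair $(a,j)\in A\times M$, since further copies are useless. Let $s_{ij}=\max\{D-d_{ij},0\}$ be the *saving* of location $j$ for resident $i$. We write $s_{ie}$ for the saving of the location of an instance $e\in\Omega\cup L$.

For $S\subseteq\Omega$, the *gain* of resident $i$ is $g_i(S)=D-l_i$. With $\varphi(z)=f(D-z)$, which is non-decreasing, the objective is
$$F(S)=\frac1{|N|}\sum_{i\in N}\varphi(g_i(S)).$$
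Its maximum over feasible sets is OPT.

### 2.2 Two Constants of a Score Curve

Let $h(x)=1-\exp(-x)$. For a finitely supported random variable $Z$ in $[0,D]$, define
$$\rho(Z)=\int_0^D h(\Pr[Z>t])\,dt.$$
This is the expected maximum of a Poisson(1) number of independent copies of $Z$, where an empty maximum is 0.

Let $\check\varphi$ be the largest convex function below $\varphi$ on $[0,D]$. It attains its minimum at 0, so it is non-decreasing. Define
$$\alpha^-(f)=\inf_Z\frac{\check\varphi(\rho(Z))}{\mathbb E\varphi(Z)},\qquad \alpha^+(f)=\inf_Z\frac{\varphi(\rho(Z))}{\mathbb E\varphi(Z)},$$
with the infima over all such $Z$ that have $\mathbb E\varphi(Z)>0$. Then $\alpha^-(f)\le\alpha^+(f)$, with equality whenever $f$ is convex.

## 3 Theoretical Properties

### 3.1 Computational Complexity

**Theorem 1.** *Fix $f$, a finitely supported $Z$ in $[0,D]$, and $\varepsilon>0$. It is NP-hard to distinguish*
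$$\mathrm{OPT}\ge\mathbb E\varphi(Z)-\varepsilon\qquad\text{from}\qquad\mathrm{OPT}\le\varphi(\rho(Z))+\varepsilon.$$
*This holds with a constant number of types, all plain, no existing amenities, and all $d_{ij}\le D$. If $Z\le2D/3$, it holds on undirected networks. In particular, every ratio above $\alpha^+(f)$ is NP-hard to achieve on general networks.*

The reduction is from Label Cover and is given in Appendix A.

### 3.2 Submodularity

Write $\Delta_F(e|S)=F(S\cup\{e\})-F(S)$. We first record two standard descriptions of the gain.

First, the weights of each type are non-increasing. So $g_i(S)$ is the maximum value of a matching between choices $(a,p)$ and instances $e\in S\cup L$ of the same type, where a matched pair has value $w_a^ps_{ie}$.

Second, let $C_{ia}(S,t)$ count the instances of type $a$ in $S\cup L$ with saving above $t$, and let $W_a(n)=\sum_{p\le\min\{n,r_a\}}w_a^p$. Then
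$$g_i=\sum_{a\in A}g_{ia},\qquad g_{ia}(S)=\int_0^DW_a(C_{ia}(S,t))\,dt.\tag{1}$$
Since $W_a$ is non-decreasing and concave, every $g_{ia}$ is monotone and submodular, and so is $g_i$.

Let $\gamma(f)\in[0,1]$ be the largest number such that $\varphi'(s)\ge\gamma(f)\varphi'(t)$ for all points of differentiability $s\le t$ in $(0,D)$.

**Theorem 2.** *On every instance, with or without depth of choice,*
$$\Delta_F(e|S)\ge\gamma(f)\,\Delta_F(e|T)\qquad\text{for all }S\subseteq T\subseteq\Omega,\ e\in\Omega\setminus T.$$
*The constant is best possible, even for one resident and two plain types. Hence $F$ is submodular on all instances if and only if $f$ is concave.*

*Proof.* Fix $i$ and put $\delta=\Delta_{g_i}(e|T)$. We have $g_i(S)\le g_i(T)$ and $\Delta_{g_i}(e|S)\ge\delta\ge0$. Therefore
$$\begin{aligned}\Delta_{\varphi\circ g_i}(e|S)&\ge\int_0^\delta\varphi'(g_i(S)+x)\,dx\\&\ge\gamma(f)\int_0^\delta\varphi'(g_i(T)+x)\,dx=\gamma(f)\,\Delta_{\varphi\circ g_i}(e|T).\end{aligned}$$
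Averaging over $i$ gives the inequality.

For sharpness, choose $s\le t$ with $\varphi'(t)>0$ and $\varphi'(s)=\gamma(f)\varphi'(t)$. Take a star centred at one resident, and two plain types with weights $w=(t-s)/(D-s)$ and $1-w$. Each type has an existing instance of saving $s$.

Let $S=\emptyset$, and let $T$ allocate the first type at a location of saving $D$. The gains of $S$ and $T$ are $s$ and $t$. Let $e$ allocate the second type at a location of saving $s+\delta$. It raises both gains by $(1-w)\delta$. For small $\delta>0$, the two marginal values therefore have ratio $\gamma(f)$.

Finally, $\gamma(f)=1$ exactly when $\varphi$, or equivalently $f$, is concave. ∎

For the WalkScore curve, the successive slopes of $\varphi$ are $1/60$, $17/280$ and $1/80$, so $\gamma(f)=14/51$. Appendix B attains this value with the Toronto weights and identifies the step that fails in the earlier proof.

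## 4 Models and Algorithms

**Theorem 3.** *WalkOpt has a deterministic polynomial-time $\alpha^-(f)$-approximation algorithm. The number of types and their depths may be part of the input.*

By Theorem 1, this ratio is optimal on general networks for every convex $f$, unless P = NP.

### 4.1 Linear Programming Model (LP)

Let $\varphi(z)=\mu_nz+\nu_n$ on its $n$-th piece $[t_{n-1},t_n]$. We give every resident one fractional matching for each piece.

**Variables.** All variables are nonnegative. Variable $y_e\le1$ allocates $e\in\Omega$. Variable $\theta_{in}$ selects piece $n$ for resident $i$. Within that piece, $x_{ine}^p$ assigns instance $e\in\Omega\cup L$ to the $p$-th choice of its type $a(e)$, and $z_{in}$ records the gain.

**Constraints.** Budgets and capacities require, for all $a$ and $j$,
$$\sum_{e\in\Omega\text{ of type }a}y_e\le k_a,\qquad\sum_{e\in\Omega\text{ at }j}y_e\le c_j.\tag{2}$$
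For all values of the free indices, we also require
$$\sum_n\theta_{in}=1,\qquad\sum_{e\text{ of type }a}x_{ine}^p\le\theta_{in},\qquad\sum_px_{ine}^p\le\theta_{in},\tag{3}$$
$$\sum_{n,p}x_{ine}^p\le y_e\quad(e\in\Omega),\tag{4}$$
$$z_{in}=\sum_{e,p}w_{a(e)}^ps_{ie}x_{ine}^p,\qquad t_{n-1}\theta_{in}\le z_{in}\le t_n\theta_{in}.\tag{5}$$

**Objective.** We maximize $\frac1{|N|}\sum_{i,n}(\mu_nz_{in}+\nu_n\theta_{in})$.

A feasible set $S$ gives an LP solution of value $F(S)$: each resident selects a piece containing $g_i(S)$ and uses a maximum-value matching.

Now fix an optimal LP solution. Let $Z_i$ be the random variable obtained by drawing $n$ with probability $\theta_{in}$ and returning $z_{in}/\theta_{in}$. By (5), this value lies in piece $n$. So the LP optimum is
$$\frac1{|N|}\sum_i\mathbb E\varphi(Z_i)\ge\mathrm{OPT}.\tag{6}$$

### 4.2 Expected Gain

Let $G_i(y)$ be the expected gain of resident $i$ when each $e\in\Omega$ is allocated independently with probability $y_e$. Define $G_{ia}$ from $g_{ia}$ in the same way.

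The usual correlation gap bound gives $G_i(y)\ge(1-1/\mathrm e)\mathbb EZ_i$. We need a stronger bound that uses the whole distribution of $Z_i$.

**Lemma 1.** *The LP solution satisfies $G_i(y)\ge\rho(Z_i)$ for every $i$.*

*Proof.* Draw a piece $n$ with probability $\theta_{in}$. By (3), the numbers $x_{ine}^p/\theta_{in}$ form a fractional bipartite matching, so they are the marginals of a random matching. Draw this matching, and let $X\subseteq\Omega$ be the set of new instances it uses. Then $\mathbb E[g_i(X)\mid n]\ge z_{in}/\theta_{in}$, and (4) gives $\Pr[e\in X]\le y_e$.

Let $U_\tau$ be the union of a Poisson($\tau$) number of independent copies of $X$. For $\tau=1$, condition on the number of copies and on their pieces. By monotonicity, the conditional expected gain of the union is at least the largest of the corresponding values $z_{in}/\theta_{in}$. Hence
$$\mathbb Eg_i(U_1)\ge\rho(Z_i).$$

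Independently, let $R_\sigma$ contain each $e$ independently with probability $h(\sigma y_e)$. Equivalently, $e$ arrives at rate $y_e$ for time $\sigma$. Put $Q=R_\sigma\cup U_\tau$ and $H(\sigma,\tau)=\mathbb Eg_i(Q)$. With $X$ a fresh independent copy, submodularity and monotonicity give
$$\frac{\partial H}{\partial\tau}=\mathbb E\big[g_i(Q\cup X)-g_i(Q)\big]\le\mathbb E\sum_ey_e\,\Delta_{g_i}(e|Q)=\frac{\partial H}{\partial\sigma}.$$
Thus $H(\sigma,1-\sigma)$ is non-decreasing in $\sigma$. Since $h(y_e)\le y_e$,
$$G_i(y)\ge H(1,0)\ge H(0,1)\ge\rho(Z_i).\qquad∎$$

### 4.3 Rounding Algorithm

View $\Omega$ as the edge set of a bipartite multigraph between $A$ and $M$, so that (2) bounds the degrees. We apply pipage rounding with the potential
$$\Psi(y)=\frac1{|N|}\sum_i\check\varphi(G_i(y)).$$

**Algorithm 1.**

1. Solve the LP to obtain $y$.
2. While $y$ has a fractional coordinate:
   - Find a simple cycle of fractional edges, where two parallel edges count as a cycle. If there is none, take a path between two leaves of the forest of fractional edges.
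   - Let $\delta$ alternate between $+1$ and $-1$ along these edges and be 0 elsewhere.
   - Replace $y$ by the endpoint of the segment $\{y+\tau\delta:\tau\in\mathbb R\}\cap[0,1]^\Omega$ with the larger value of $\Psi$.
3. Return $S=\{e:y_e=1\}$.

*Proof of Theorem 3.* An iteration changes the degree of a vertex only if that vertex is an end of the path. Such a vertex has exactly one fractional edge, so its degree stays at most the ceiling of its previous value. Hence (2) is preserved and $S$ is feasible.

We claim that $\Psi$ is convex along each segment. The function $G_{ia}$ is multilinear and depends only on the edges at $a$. At most two of these edges move. If at most one moves, $G_{ia}$ is affine in $\tau$. If two edges $e,e'$ move, they move in opposite directions, and submodularity gives
$$\frac{d^2}{d\tau^2}G_{ia}(y+\tau\delta)=-2\frac{\partial^2G_{ia}}{\partial y_e\,\partial y_{e'}}\ge0.$$
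So $G_i=\sum_aG_{ia}$ is convex in $\tau$. Since $\check\varphi$ is convex and non-decreasing, the claim follows, and $\Psi$ never decreases.

Let $y$ denote the initial LP solution. By Lemma 1 and (6),
$$F(S)\ge\Psi(\mathbf 1_S)\ge\Psi(y)\ge\frac1{|N|}\sum_i\check\varphi(\rho(Z_i))\ge\alpha^-(f)\,\mathrm{OPT}.$$

Each iteration makes another coordinate integral, so there are at most $|\Omega|$ iterations. A common denominator of the initial coordinates remains one throughout. Finally, $\Psi$ can be evaluated exactly in polynomial time. The integrand in (1) changes only at the savings $s_{ie}$, and each count is a constant plus a sum of independent Bernoulli variables, whose distribution is computed by dynamic programming. ∎

## 5 Case Study: The WalkScore Curve

The WalkScore curve is not convex, but its two constants still agree.

**Theorem 4.** *For the WalkScore curve,*
$$\alpha^-(f)=\alpha^+(f)=\alpha^*=\frac2{19\ln(10/7)}.$$
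*Thus Algorithm 1 has ratio $\alpha^*$, and every larger ratio is NP-hard to achieve. On undirected networks, every ratio above $14/(99\ln(8/5))=0.30087\ldots$ is NP-hard to achieve.*

*Proof.* The function $\varphi$ interpolates $(0,0)$, $(600,10)$, $(2000,95)$ and $(2400,100)$. The function $\check\varphi$ interpolates $(0,0)$, $(600,10)$ and $(2400,100)$, with slopes $1/60$ and $1/20$. Put $p^*=\ln(10/7)$ and $\Gamma=95p^*=33.88\ldots$, so that $h(p^*)=0.3$ and $\alpha^*=10/\Gamma$.

*Upper bounds.* Let $Z$ be 2000 with probability $p^*$ and 0 otherwise. Then $\rho(Z)=600$ and $\mathbb E\varphi(Z)=\Gamma$, so $\alpha^+(f)\le\alpha^*$.

For undirected networks, let $Z$ be $1600=2D/3$ with probability $\ln(8/5)$ and 0 otherwise. Again $\rho(Z)=600$, and $\varphi(1600)=495/7$. Theorem 1 gives the stated bound.

*Lower bound.* Fix any $Z$. It suffices to find $\mu\in[\Gamma/600,\Gamma/200]$ such that
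$$\mathbb E\varphi(Z)-\mu\rho(Z)\le\Gamma-600\mu.\tag{7}$$
Indeed, $\alpha^*\mu$ then lies between the two slopes of $\check\varphi$, so
$$\alpha^*\mathbb E\varphi(Z)\le10+\alpha^*\mu\,(\rho(Z)-600)\le\check\varphi(\rho(Z)).$$

Let $q(t)=\Pr[Z>t]$ and $p=q(600)$. The left side of (7) equals
$$\int_0^{2400}\big(\varphi'(t)q(t)-\mu h(q(t))\big)\,dt.$$
The function $x\mapsto cx-\mu h(x)$ on $[0,1]$ is convex and vanishes at 0. It is decreasing when $c\le1/60$, because $\mu h'(x)\ge\Gamma/(600\mathrm e)>1/60$. This bounds the integrand on each piece:

- On $(0,600)$ we have $q\ge p$, so the integrand is at most $p/60-\mu h(p)$.
- On $(600,2000)$ we have $q\le p$, so it is at most $\max\{0,\,17p/280-\mu h(p)\}$.
- On $(2000,2400)$ it is at most 0.

Hence
$$\mathbb E\varphi(Z)-\mu\rho(Z)\le10p-600\mu h(p)+\max\{0,\,85p-1400\mu h(p)\}.\tag{8}$$

If $p\le p^*$, take $\mu=\Gamma/600$. Concavity gives $h(p)\ge0.3p/p^*$, so $\mu h(p)\ge0.0475p$. The right side of (8) is then at most $10p-28.5p+18.5p=0$, which proves (7).

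If $p>p^*$, take $\mu=17p/(280h(p))$. This is in the allowed range because $1\le p/h(p)\le2$. The maximum in (8) is 0, so (7) follows from
$$10p+\frac{255}7\cdot\frac p{\mathrm e^p-1}\le\Gamma.\tag{9}$$
The left side of (9) is convex, since
$$\Big(\frac p{\mathrm e^p-1}\Big)''=\frac{\mathrm e^p}{(\mathrm e^p-1)^3}\sum_{n\ge3}\frac{(n-2)p^n}{n!}>0.$$
It equals $\Gamma$ at $p=p^*$ and is less than 31.3 at $p=1$. So (9) holds on $[p^*,1]$. ∎

**Corollary 5.** *If distances to available amenities are not capped at 2400 m, then WalkOpt with the WalkScore curve is NP-hard to approximate within any positive constant. This holds on undirected networks with all $d_{ij}\le2500$.*

*Proof.* Extend the curve by zero to $D=2500$, and apply Theorem 1 with $Z\equiv150$. Then $\mathbb E\varphi(Z)=f(2350)=5/6$. Also $\rho(Z)=150(1-1/\mathrm e)<100$, so $\varphi(\rho(Z))=0$.

Add one node holding an existing instance of every type, and join it to each resident by an edge of length 2500. This changes no score. Every choice is now available within 2500 m, so the objective is the uncapped one. It is therefore NP-hard to distinguish $\mathrm{OPT}\ge5/6-\varepsilon$ from $\mathrm{OPT}\le\varepsilon$. ∎

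## 6 Related Work

### 6.1 Walkability and Cooperative Covering

Huang and Khalil (2023) introduced WalkOpt and proved NP-completeness of its decision version. Domínguez et al. (2023) study a related covering problem in which an ordered weighted sum must pass a threshold. They also express that sum as an assignment problem, and they develop exact methods. Submodularity of ordered sums with non-increasing weights is used by Skowron, Faliszewski and Lang (2016). That non-decreasing concave functions preserve monotone submodularity is folklore. The relaxed inequality in Theorem 2 is of the kind introduced by Lehmann, Lehmann and Nisan (2006).

### 6.2 Submodular Maximization and Coverage

The best guarantee we can derive from general results uses the concave envelope $\hat\varphi$. For the WalkScore curve, $\frac{20}{57}\hat\varphi\le\varphi\le\hat\varphi$, and $\hat\varphi$ gives a submodular objective. Chekuri, Vondrák and Zenklusen (2010) achieve $1-1/\mathrm e-\varepsilon$ under one matroid and a constant number of linear constraints. This yields about 0.222 for a fixed number of types. For arbitrarily many types, the two-matroid algorithm of Lee, Sviridenko and Vondrák (2010) yields about 0.175.

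The closest tight result is that of Barman, Fawzi and Fermé (2020). They show that a Poisson ratio is the approximation threshold for concave, sublinear functions of coverage counts. Their analysis requires concavity.

Several of our tools are standard. The LP is a disjunctive formulation (Balas 1979). Lemma 1 refines the Poisson-clock argument of Calinescu et al. (2007). The rounding moves are those of Ageev and Sviridenko (2004). The reduction builds on the partition systems of Feige (1998), and it hides a real question among random ones as Feige and Kilian (2000) do.

## 7 Conclusion and Discussion

Whether WalkOpt is submodular depends on the shape of the score curve, and depth of choice causes no further loss. Although the WalkScore objective is not submodular, the full problem has a constant-factor approximation, and $\alpha^*$ is the best possible factor on general networks unless P = NP.

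Two questions remain. On undirected networks, we have only placed the threshold between 0.2951 and 0.3009. Also, our hard instances use a large constant number of types and are far from planar. Better ratios may be possible on street networks or with the three types of the Toronto study.

## Appendix A: Proof of Theorem 1

A Label Cover instance is a biregular bipartite graph on $(U,V)$ with a map $\pi_{uv}:\Sigma\to\Lambda$ on each edge. A labeling assigns elements of $\Lambda$ to $U$ and elements of $\Sigma$ to $V$. It satisfies $uv$ if $\pi_{uv}$ sends the label of $v$ to the label of $u$. We use the following theorem (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity).

> For every $\delta>0$ there are finite alphabets $\Sigma,\Lambda$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than a $\delta$ fraction of the edges.

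By continuity, and at a cost of $\varepsilon/2$ in both thresholds, we may assume that $Z$ is uniform on a finite multiset of rationals. This can be done while keeping $Z\le2D/3$ if that held originally.

Let $\eta>0$ be small, with $1/\eta$ an integer, and take $\delta=\eta^4$. By taking disjoint copies, assume $|V|\ge|\Lambda|/\eta$. Define the constants
$$K=|\Lambda|/\eta^4,\qquad m=1/\eta^2,\qquad J=|\Lambda||\Sigma|^{K+m},\qquad R=2J/\eta.$$

### Construction

**Locations and types.** There are $m$ *layers* $b=K+1,\dots,K+m$. Layer $b$ has:

- one candidate location for each $(\mathbf v,\sigma)\in V^b\times\Sigma^b$, with capacity $R^b$;
- $R^b$ plain types, each with weight $w_a=1/(mR^b)$ and budget $|V|^b$.

Any type may be allocated in any layer. However, lower layers will have too little capacity to help it, and its budget will be too small for higher layers.

**Probes.** A *$b$-probe for $u\in U$* is a random pair $(\kappa,\mathbf v)$. The index $\kappa$ is uniform in $\{1,\dots,b\}$, the coordinate $v_\kappa$ is a uniform neighbour of $u$, and the other coordinates of $\mathbf v\in V^b$ are independent and uniform. If $u$ is uniform, then so is $\mathbf v$.

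The probe *reads* the label $\pi_{uv_\kappa}(\sigma_\kappa)$ from each location $(\mathbf v,\sigma)$. It reads nothing from locations with a different first component.

**Residents.** There is one resident for each outcome of the following experiment.

1. Draw a uniform $u\in U$.
2. For each $\ell\in\Lambda$, draw an independent copy $Z_\ell$ of $Z$.
3. For each layer $b$ and each $\ell\in\Lambda$, draw an independent $b$-probe $\xi_{b\ell}$ for $u$.

There are polynomially many outcomes, all equally likely.

A location $j$ of layer $b$ is *near* resident $i$ if, for some $\ell$, the probe $\xi_{b\ell}$ reads $\ell$ from $j$. In that case $s_{ij}$ is the largest $Z_\ell$ over all such $\ell$. Otherwise $s_{ij}=0$. We note two facts:

- (a) Each resident is near at most $J$ locations in each layer.
- (b) Each location of layer $b$ is near at most a $|\Lambda|/|V|^b$ fraction of the residents.

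**Network.** Draw an arc of length $D-s_{ij}$ from each resident $i$ to each location $j$. These lengths are the shortest-path distances. If $Z\le2D/3$, the arcs can be made undirected. Every edge then has length in $[D/3,D]$, and any indirect path from a resident to a location has at least three edges, so no $d_{ij}$ changes.

### Completeness

Suppose a labeling satisfies every edge. For each $\mathbf v\in V^b$, allocate all types of layer $b$ at $(\mathbf v,\sigma)$, where $\sigma$ lists the labels of $\mathbf v$. This respects all budgets and capacities.

Consider a resident whose vertex $u$ has label $\ell$. In each layer $b$, the probe $\xi_{b\ell}$ reads $\ell$ from an allocated location. Every type thus has an instance of saving at least $Z_\ell$, so the gain is at least $Z_\ell$. Hence $\mathrm{OPT}\ge\mathbb E\varphi(Z)$.

### Soundness

Suppose no labeling satisfies more than an $\eta^4$ fraction of the edges. Write $x^+=\max\{x,0\}$.

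**Lemma 2.** *Let $T$ be a set of at most $|V|^b$ locations of layer $b$. Let $\beta_{u\ell}$ be the probability that a $b$-probe for $u$ reads $\ell$ from some member of $T$, and let $\lambda_u=\sum_\ell\beta_{u\ell}$. Then*
$$\mathbb E_u(\lambda_u-1)^+\le\eta^2,\qquad\mathbb E_u\sum_\ell\beta_{u\ell}^2\le3\eta^2.$$

*Proof.* Let $n(\mathbf v)$ count the members of $T$ with first component $\mathbf v$, and put $\psi=\min\{n,|\Lambda|\}$. Then $\mathbb E\psi\le\mathbb En\le1$ and $\mathbb E\psi^2\le|\Lambda|$. A probe reads at most $\psi(\mathbf v)$ distinct labels from $T$, so $\lambda_u\le\mathbb E[\psi(\mathbf v)\mid u]$.

For uniform $\mathbf v$, define $\psi_k(v)=\mathbb E[\psi\mid v_k=v]-\mathbb E\psi$. The variables $\psi_k(v_k)$ are projections of $\psi$ onto mutually orthogonal subspaces. Hence $\sum_k\mathbb E\psi_k^2\le|\Lambda|$. For a probe,
$$\mathbb E[\psi(\mathbf v)\mid u]-\mathbb E\psi=\mathbb E[\psi_\kappa(v_\kappa)\mid u].$$
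By Jensen's inequality, the right side has second moment at most $|\Lambda|/b\le\eta^4$. This proves the first bound.

For the second, label each $u$ by an $\ell_u$ that maximizes $\beta_{u\ell}$. For each $\mathbf v$, select a uniformly random member $(\mathbf v,\sigma(\mathbf v))$ of $T$, with $\sigma(\mathbf v)$ arbitrary if $n(\mathbf v)=0$.

Fix these selections, the index $\kappa$, and all coordinates except $v_\kappa$. Then $v_\kappa\mapsto\sigma(\mathbf v)_\kappa$ is a labeling of $V$, and $uv_\kappa$ is a uniform edge. So a probe for a uniform $u$ reads $\ell_u$ from the selected location with probability at most $\eta^4$.

When $n(\mathbf v)\le\eta^{-2}$, each member with first component $\mathbf v$ is selected with probability at least $\eta^2$. Together with Markov's inequality, this gives
$$\mathbb E_u\max_\ell\beta_{u\ell}\le\Pr[n(\mathbf v)>\eta^{-2}]+\eta^{-2}\eta^4\le2\eta^2.$$
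Finally, $\sum_\ell\beta_{u\ell}^2\le\lambda_u\max_\ell\beta_{u\ell}\le\max_\ell\beta_{u\ell}+(\lambda_u-1)^+$. ∎

Fix a feasible solution $S$ and draw a uniform resident $i$. Write $\omega=(u,(Z_\ell)_\ell)$, $\rho=\rho(Z)$ and $q(t)=\Pr[Z>t]$. Let $Y_a$ be the largest saving among the instances of type $a$ allocated in its own layer, or 0 if there are none. Put $Y=\sum_aw_aY_a$.

**One type in its own layer.** Apply Lemma 2 to the locations that type $a$ uses in its own layer. For $t\in[0,D]$, let $B_t=\sum_{\ell:Z_\ell>t}\beta_{u\ell}$. The probes are independent given $\omega$, and $0\le\exp(-x)-(1-x)\le x^2/2$ for $x\ge0$. Therefore
$$\begin{aligned}\Pr[Y_a>t\mid\omega]&=1-\prod_{\ell:Z_\ell>t}(1-\beta_{u\ell})\le h(B_t)+\tfrac12\sum_\ell\beta_{u\ell}^2\\&\le h(q(t))+(B_t-q(t))^++\tfrac12\sum_\ell\beta_{u\ell}^2.\end{aligned}$$
Given $u$, the variable $B_t$ has mean $q(t)\lambda_u$ and variance at most $\frac14\sum_\ell\beta_{u\ell}^2$. Lemma 2 thus gives
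$$\mathbb E(B_t-q(t))^+\le\mathbb E|B_t-q(t)\lambda_u|+\mathbb E(\lambda_u-1)^+\le\eta+\eta^2.$$
Integrating over $t$, we obtain
$$\mathbb E\big(\mathbb E[Y_a\mid\omega]-\rho\big)^+\le4\eta D.\tag{10}$$

**Averaging over layers.** By convexity, (10) also holds with $Y$ in place of $Y_a$. Given $\omega$, the variable $Y$ is an average of $m$ independent variables in $[0,D]$, one for each layer. Its conditional standard deviation is at most $D/\sqrt m=\eta D$. Hence
$$\mathbb E(Y-\rho)^+\le5\eta D.\tag{11}$$

**Types outside their own layer.** Call a type *exceptional* for $i$ if it has an instance near $i$ outside its own layer. The best saving of any other type $a$ is $Y_a$.

Consider the $R^b$ types of layer $b$. By (a), the near locations in lower layers have total capacity at most
$$J\sum_{b'<b}R^{b'}\le2JR^{b-1}=\eta R^b.$$
So at most an $\eta$ fraction of these types are exceptional through a lower layer. By (b) and the budget, each of them is exceptional through a higher layer with probability at most $|V|^b\cdot|\Lambda|/|V|^{b+1}\le\eta$.

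The expected total weight of exceptional types is therefore at most $2\eta$. With (11), this gives
$$\mathbb E(g_i(S)-\rho)^+\le7\eta D.$$

Since $\varphi$ is non-decreasing and piecewise linear,
$$F(S)\le\varphi(\rho)+7\eta D\max\varphi'.$$
Choosing $\eta$ so that the last term is at most $\varepsilon/2$ proves Theorem 1. ∎

## Appendix B: No Submodularity with Two Plain Types

Use the WalkScore curve and three plain types with the total weights of the Toronto study: $3/7$ for groceries, $3/7$ for restaurants and $1/7$ for schools. There is one resident, with an existing instance of each type at 2400 m. There is one candidate location, at 1000 m and with capacity 2. Only the first two types are allocated.

| Allocated | Weighted distance | Score |
|---|---|---|
| Nothing | 2400 | 0 |
| Grocery store | 1800 | 10 |
| Restaurant | 1800 | 10 |
| Both | 1200 | 325/7 |

The restaurant adds 10 points on its own and $255/7$ points after the grocery store. The ratio is $14/51=\gamma(f)$.

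The proof of Huang and Khalil uses the same weighted distance to the other amenity types, their term $u$, under both $S$ and $T$. That distance can change when $T\setminus S$ contains another type. With a single plain type the term is absent, so their $(1-1/\mathrm e)$ guarantee for that case is unaffected.
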